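# Locality, monotonicity and the approximation of modularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Modularity violates two of the six axioms for graph clustering quality functions proposed by van Laarhoven and Marchiori: locality and monotonicity. We ask how much modularity is lost by optimizing a function that does satisfy them, on weighted graphs with self loops. Either axiom alone costs only a constant factor. We give a function that satisfies all axioms except locality, whose optimal clusterings always reach half of the maximum modularity. We also give one that satisfies all axioms except monotonicity, whose optimal clusterings always reach a fixed positive fraction of it.

We then consider additive functions, which achieve locality by summing a score that depends only on the edges incident to each cluster. If such a function is continuous and monotonic, the modularity of its optimal clusterings is not bounded below by any positive non-decreasing function of the maximum. If it is monotonic and its scores depend only on the within and boundary weight of a cluster, as for adaptive scale modularity, then some graph of maximum modularity at least $1/40$ has an optimal clustering of modularity at most $0$. The case of local functions that are not additive remains open.

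## 1. Introduction

The axiomatic study of clustering has moved from clustering functions (Kleinberg, 2002) to quality functions (Ackerman and Ben-David, 2008), and from distances to graphs. For graphs, van Laarhoven and Marchiori (2014a) proposed six axioms and showed that modularity (Newman and Girvan, 2004) is neither local nor monotonic. They repaired it in two steps. They first made the contribution of each cluster independent of the rest of the graph, and then adjusted that contribution until it was monotonic. The result is adaptive scale modularity.

This raises the question of how faithful a repair can be. One cannot expect to keep the same optimal clusterings, since the purpose is to change some of them. We ask for much less: if a graph has a clustering of positive modularity, the clusterings chosen by the new function should have some guaranteed amount of it.

We show that each of the two axioms can be restored with a linear guarantee, while keeping the four that modularity already has. But no sum of cluster contributions that is continuous and monotonic has any guarantee. Here the contribution of a cluster may depend in an arbitrary way on all edges incident to it.

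Section 2 fixes notation. Section 3 presents the two new quality functions, and Section 4 the lower bounds. The two longer proofs are in the appendices.

### 1.1 Related Work

The closest results are the counterexamples of van Laarhoven and Marchiori (2014a), which concern modularity itself and its fixed scale variant. Their later paper (2014b) studies additivity as a sufficient condition for locality. Fortunato and Barthélemy (2007) identified the resolution limit of modularity. Traag et al. (2011) showed that few Potts models avoid it, one being the constant Potts model. Willson and Warnow (2023) proved that this model satisfies a list of axioms for unweighted graphs, most of which modularity fails.

Browet et al. (2016) obtained impossibility theorems for quality functions on graphs without self loops. These rest on richness for all partitions, and they disappear when self loops are allowed. Our lower bounds use neither richness nor scale invariance. Our additivity assumption is close to what they call value-locality.

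Approximation of modularity has mostly been studied as an algorithmic problem. DasGupta and Desai (2013) showed that two clusters suffice for half of the maximum, a fact that we use. Dinh et al. (2016) showed that no positive fraction can be reached in polynomial time unless P = NP. Our results concern exact maximizers and do not involve running time. We are not aware of earlier bounds on the modularity lost by imposing the axioms.

## 2. Definitions and Notation

A *graph* $G=(V,E)$ has a finite node set and symmetric weights $E(i,j)\ge0$. Self loops are allowed. For sets of nodes let $E(S,T)=\sum_{i\in S,j\in T}E(i,j)$, and write
$$w_S=E(S,S),\qquad b_S=E(S,V\setminus S),\qquad v_S=w_S+b_S$$
for the *within weight*, *boundary weight* and *volume*. The graph induced on $S$ is $G[S]$. A node is *isolated* if its volume is zero.

A *clustering* is a partition of $V$, and a *cut* is a clustering with at most two clusters. A *quality function* assigns a real number $Q(G,C)$ to each graph and clustering. Its maximizers on $G$ are called *$Q$-optimal*.

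The six axioms of van Laarhoven and Marchiori (2014a) are as follows.

1. *Permutation invariance.* Relabeling the nodes does not change $Q$.
2. *Scale invariance.* Multiplying all weights by a positive constant does not change the order of the clusterings.
3. *Richness.* Each non-trivial partition is the unique optimal clustering of some graph.
4. *Monotonicity.* $Q(G,C)$ does not decrease when weights within clusters are raised and weights between clusters are lowered.
5. *Locality.* If two clusterings differ only in how they partition a set $S$, their order is determined by those two partitions and the edges incident to $S$.
6. *Continuity.* $Q(G,C)$ is continuous in the weights.

**Definition 1 (Additivity).** A quality function is *additive* if $Q(G,C)=\sum_{c\in C}q(G,c)$, where the *score* $q(G,c)$ is invariant under relabeling and depends only on $c$ and the edges of positive weight incident to it, including their endpoints.

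Additive functions are local and permutation invariant. For $v_V>0$, modularity is
$$Q_{\rm mod}(G,C)=\sum_{c\in C}\Bigl(\frac{w_c}{v_V}-\frac{v_c^2}{v_V^2}\Bigr),\qquad Q^*_{\rm mod}(G)=\max_CQ_{\rm mod}(G,C).$$

**Definition 2 (Guarantee).** A *guarantee* for $Q$ is a non-decreasing function $g:(0,1]\to(0,1]$ such that $Q_{\rm mod}(G,C)\ge g(Q^*_{\rm mod}(G))$ whenever $Q^*_{\rm mod}(G)>0$ and $C$ is $Q$-optimal.

We use two known facts. First, when $v_V=1$, the cut with side $S$ has modularity
$$2(w_Sw_{V\setminus S}-b_S^2)=2(w_S-v_S^2)=2\bigl(v_S(1-v_S)-b_S\bigr).\tag{1}$$
Second, some cut has modularity at least $Q^*_{\rm mod}(G)/2$ (DasGupta and Desai, 2013, Lemma 2.1). Their argument also applies to weighted graphs: assigning clusters to two sides at random halves the modularity in expectation.

## 3. Restoring One Axiom

### 3.1 Monotonicity

The first expression in (1) is monotonic. It can be extended to all clusterings by
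$$Q_{\rm mon}(G,C)=\sum_{c\ne d}w_cw_d-\frac12\Bigl(\sum_cb_c\Bigr)^2,$$
where the first sum is over ordered pairs of clusters.

**Theorem 1.** *$Q_{\rm mon}$ is permutation invariant, scale invariant, rich, monotonic and continuous. It has the guarantee $g(x)=x/2$.*

*Proof.* Only richness and the guarantee need an argument. Put $b=\sum_cb_c$. Expanding $v_V=\sum_cw_c+b$ gives
$$v_V^2\,Q_{\rm mod}(G,C)-Q_{\rm mon}(G,C)=\sum_c(w_c+b_c/2)(b-2b_c).$$
Since $b\ge2b_c$, the right side is non-negative. It vanishes for cuts, so a $Q_{\rm mon}$-optimal clustering has at least the modularity of the best cut.

It also vanishes when $b=0$. Every partition is the unique maximizer of modularity on some graph without edges between its clusters (van Laarhoven and Marchiori, 2014a, Appendix A). On that graph it is also the unique maximizer of $Q_{\rm mon}$. ∎

### 3.2 Locality

Locality is harder to restore, because a cluster does not know the volume of the graph. We start from the score
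$$u(c)=b_c-2b_c^2/v_c.$$
The sum of these scores never exceeds $v_VQ_{\rm mod}$. For a cut, it equals $v_VQ_{\rm mod}$ times the ratio of the actual to the expected boundary weight. So it undervalues very sparse cuts. To compensate, we charge a cluster for containing one:
$$r(c)=\max_{Y\subseteq c}\Bigl(\frac{w_Y}{v_Y}\min(v_Y,v_{c\setminus Y})-8E(Y,c\setminus Y)\Bigr).$$
Quotients with denominator zero are read as zero, so $r\ge0$. Define
$$Q_{\rm loc}(G,C)=\sum_{c\in C}\bigl(u(c)-\theta r(c)\bigr).$$

**Theorem 2.** *There are absolute constants $\theta,\alpha>0$ such that $Q_{\rm loc}$ is additive, scale invariant, rich and continuous, and has the guarantee $g(x)=\alpha x$.*

The proof is in Appendix A. We do not compute the constants.

## 4. Restoring Both Axioms

Theorems 1 and 2 cannot be combined.

**Theorem 3.** *Let $Q$ be additive, continuous and monotonic on all graphs. Then at least one of the following holds.*

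*(a) Some graph with $Q^*_{\rm mod}>0$ has a $Q$-optimal clustering of modularity at most $0$.*

*(b) For every $\epsilon>0$ there is a graph with $Q^*_{\rm mod}\ge1/2-\epsilon$ on which every $Q$-optimal clustering has modularity at most $\epsilon$.*

*In particular, $Q$ has no guarantee.*

The proof is in Appendix B. If (a) fails, continuity forces many cuts to be optimal in graphs without community structure. Together with monotonicity, this implies that a large star has a score that is sublinear in its size. A linear number of light gadgets can then outweigh a few heavy communities. We arrange the gadgets so that the clusterings they favor cut across the communities.

By Theorems 1 and 2, neither additivity nor monotonicity can be removed from the hypothesis.

### 4.1 Scores That Depend on Two Weights

For a narrower class of scores the failure occurs at a fixed level of modularity, and continuity is not needed. This class contains normalized cut, and adaptive scale modularity for all fixed $M\ge0$ and $\gamma\ge2$.

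**Theorem 4.** *Let $Q(G,C)=\sum_cq(w_c,b_c)$ be monotonic on graphs in which every node has a self loop. Then some such graph has $Q^*_{\rm mod}\ge1/40$ and a $Q$-optimal clustering of modularity at most $0$.*

*Proof.* Suppose not. Graphs with two identical nodes show that $q$ is non-decreasing in $w$ and non-increasing in $b$. Put $h(v)=q(v,0)$. If a two-node graph of volume $v$ has a cut of modularity at least $1/40$, then that cut is the unique optimum, so
$$q(w_1,b)+q(w_2,b)>h(v).$$
Taking $w_1=w_2=v/3$ and $b=v/6$ gives $h(v)<2h(v/3)$. Hence $h(v)\le o(v)$ as $v\to\infty$.

Let $\delta=9/40$. Give the first node volume $\delta v/2$, with a fraction $\delta$ of it in its loop. By (1) the cut has modularity $\delta^2/2>1/40$. Since $q(w_2,b)\le h(v)$, every node with loop fraction $\delta$ has a positive score as a singleton.

Now take two disjoint stars with $49N$ and $N$ edges of weight $1$, and give every node loop fraction $\delta$. Separating the stars gives modularity $2\cdot0.98\cdot0.02>1/40$.

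A cluster of an optimal clustering scores at least the sum of the scores of its singletons, and at most $h(v_V)\le o(N)$. It therefore contains $o(N)$ leaves, so $\sum_cw_c/v_V\le\delta+o(1)$. The center of the larger star has volume $0.49v_V$. The modularity is thus at most $\delta-0.49^2+o(1)$, which is negative for large $N$. This is a contradiction. ∎

## 5. Conclusion and Open Questions

Either of the two axioms that modularity violates can be restored at the cost of a constant factor. Restoring both, by a continuous sum of cluster scores, leaves no guarantee. Table 1 summarizes the results.

| | Additive | Monotonic | Guarantee |
|---|---|---|---|
| Modularity | – | – | $x$ |
| $Q_{\rm mon}$ | – | ✓ | $x/2$ |
| $Q_{\rm loc}$ | ✓ | – | $\alpha x$ |
| Adaptive scale modularity, $\gamma\ge2$ | ✓ | ✓ | none |
| Any continuous function with both properties | ✓ | ✓ | none |

*Table 1: Quality functions and their modularity guarantees.*

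These are worst-case statements about modularity, and they do not say which function finds better communities in practice.

The locality axiom constrains only the order of clusterings, and it is weaker than additivity. We do not know whether Theorem 3 holds under that weaker assumption, without continuity, or for unweighted graphs. The best constants in Theorems 1, 2 and 4 are also open.

## Appendix A. Proof of Theorem 2 (A Local Function with a Linear Guarantee)

The scores $u$ and $r$ depend only on incident edges, and they are homogeneous of degree one. They are continuous, because $b_c^2/v_c\le v_c$ and the first term in the definition of $r$ is at most $v_Y$. It remains to prove the guarantee and richness.

For the guarantee, scale so that $v_V=1$. Write $U(C)=\sum_cu(c)$ and $\Delta(C)=Q_{\rm mod}(G,C)-U(C)$.

Let $c_1$ be a cluster of largest volume and let $\tau=\min(1-v_{c_1},1/2)$. Set $\phi_{c_1}=\tau$, and $\phi_c=1-\tau$ for the other clusters. Define
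$$D_c=\frac{(b_c-\phi_cv_c)^2}{v_c},\qquad \beta=\sum_{c\ne c_1}b_c-b_{c_1}.$$
Thus $\beta$ is the sum of $E(c,d)$ over ordered pairs of distinct clusters other than $c_1$.

**Lemma 5.** *Every clustering satisfies $\Delta\ge2\sum_cD_c\ge0$, $\Delta\ge1/2-v_{c_1}$ and $\Delta\ge\beta/12$.*

*Proof.* We have $u(c)=(1-4\phi_c)b_c+2\phi_c^2v_c-2D_c$. Summing, and subtracting from $Q_{\rm mod}=1-\sum b_c-\sum v_c^2$, gives
$$\Delta=\Bigl[\tau^2+(1-\tau)^2-\sum_cv_c^2\Bigr]+(2-4\tau)\beta+2\sum_cD_c.$$
Let $\rho$ be the volume outside the two largest clusters, so that $\beta\le2\rho$. If $v_{c_1}\ge1/2$, the bracket equals $\tau^2-\sum_{c\ne c_1}v_c^2\ge\tau\rho$. Otherwise it equals $\sum_cv_c(1/2-v_c)\ge\max(1/2-v_{c_1},\rho/6)$. This gives the first two claims. For the third, use the middle term if $\tau\le1/4$ and the bracket if $\tau>1/4$. ∎

The next lemma shows that a sparse cut is always noticed by either $\Delta$ or $r$.

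**Lemma 6.** *There is an absolute constant $\kappa>0$ such that, for every clustering $C$ and every set $X$ with $v_X\le1/2$,*
$$\Delta(C)+\sum_{c\in C}r(c)+b_X\ge\kappa v_X.$$

*Proof.* Otherwise there is a sequence of examples in which the left side is $o(v_X)$. Let $x_c=v_{c\cap X}$, $y_c=v_{c\setminus X}$ and $e_c=E(c\cap X,c\setminus X)$. Let $a_c$ be the larger of the ratios $w/v$ of the sets $c\cap X$ and $c\setminus X$, and put $\pi_c=a_c\min(x_c,y_c)$. Since $\pi_c\le r(c)+8e_c$ and $\sum e_c\le b_X$, we have $\sum\pi_c=o(v_X)$.

Consider first $c=c_1$. Lemma 5 gives $v_c\ge1/2-o(1)$ and $b_c=\tau v_c+o(1)$. So $a_c\ge(w_c-2e_c)/v_c\ge1/2-o(1)$, and hence $\min(x_c,y_c)=o(v_X)$. Suppose $y_c\to0$ along a subsequence. Then $c$ and $X$ differ by a set of volume $o(1)$, so $b_c\to0$ and $v_c\to1/2$. This contradicts $b_c=\tau v_c+o(1)$. Therefore $x_{c_1}=o(v_X)$.

For $c\ne c_1$ we claim that
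$$w_{c\cap X}\le\tfrac34x_c+2\pi_c+16D_c.$$
Assume $w_{c\cap X}>\frac34x_c$. If $y_c\ge x_c/5$, then $2\pi_c\ge x_c/4$. If not, then $b_c/v_c<3/8$ while $\phi_c\ge1/2$, so $16D_c\ge x_c/4$. The claim follows from $w_{c\cap X}\le x_c$.

Consequently
$$v_X-b_X=w_X\le2x_{c_1}+\beta+\sum_{c\ne c_1}w_{c\cap X}\le\tfrac34v_X+o(v_X),$$
which is a contradiction. ∎

**The guarantee.** Let $\epsilon=\min(1/224,\kappa/392)$ and $\theta=\epsilon/4$. Write $m=Q^*_{\rm mod}(G)$, let $\Gamma\ge0$ be the maximum of $U$ over cuts, and let $C$ be $Q_{\rm loc}$-optimal. By Lemma 5, $Q_{\rm mod}\ge U\ge Q_{\rm loc}$ for every clustering. For a cut with side $S$,
$$U=2b_S\Bigl(1-\frac{b_S}{v_S(1-v_S)}\Bigr)=Q_{\rm mod}\cdot\frac{b_S}{v_S(1-v_S)}.\tag{2}$$

*Case 1: $\Gamma\ge\epsilon m$.* Take a cut that attains $\Gamma$. Its modularity is non-negative. Split one of its sides into $Y$ and $Y'$. This raises the modularity by $2(v_Yv_{Y'}-E(Y,Y'))$, which is therefore at most $m$. Also $w_Y\le v_Y^2+m/2$ by (1). Hence
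$$\frac{w_Y}{v_Y}\min(v_Y,v_{Y'})-8E(Y,Y')\le v_Yv_{Y'}+\frac m2-E(Y,Y')\le m.$$
So each side has $r\le m$, and $Q_{\rm mod}(G,C)\ge\Gamma-2\theta m\ge\epsilon m/2$.

*Case 2: $\Gamma<\epsilon m$.* Write $t(S)=\min(v_S,1-v_S)$. By (2),
$$b_S\le t(S)/4\quad\Longrightarrow\quad b_S\le\Gamma.\tag{3}$$
Let $X$ be the smaller side of a cut of modularity at least $m/2$. Then $v_X\ge m/4$. By (2) we have $b_X\le2\epsilon v_X$, so $b_X\le\Gamma$ by (3). We deduce that
$$b_S\le6\Gamma\quad\Longrightarrow\quad b_S\le2\Gamma.\tag{4}$$
Indeed, $t(S)+t(S\triangle X)\ge v_X$, so one of the sets $S$ and $S\triangle X$ has $t\ge m/8$. Its boundary weight is at most $7\Gamma\le m/32$, hence at most $\Gamma$ by (3). Now use $b_S\le b_{S\triangle X}+b_X$.

We next construct a clustering of quality at least $-48\theta\Gamma$. Start from $\{V\}$. While some cluster $c$ has $r(c)>0$, split it along a maximizing set $Y$. We claim that every union of clusters keeps boundary weight at most $2\Gamma$.

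To see this, let $e=E(Y,c\setminus Y)$. Then $e<t(Y)/8$ and $b_Y\le e+2\Gamma$. If $e>2\Gamma$, then $b_Y<t(Y)/4$, and (3) gives the contradiction $e\le\Gamma$. So $b_Y\le4\Gamma$. Each new union is the symmetric difference of $Y$ and an old union, and the claim follows from (4).

At the end all clusters have $r=0$. A uniformly random union of clusters has expected boundary weight $\sum b_c/4$, so $\sum b_c\le8\Gamma$. The clusters with $u<0$ have $v_c<2b_c$, and so their total volume is at most $16\Gamma$.

If there are such clusters, merge them, and add further clusters one at a time until the volume exceeds $16\Gamma$. The result is $Z=Z_0\cup c$, where $c$ was added last and $v_{Z_0}\le16\Gamma$. Since $b_Z\le2\Gamma$, we have $u(Z)\ge0$. For $Y\subseteq Z$ and $Y_0=Y\cap c$,
$$w_Y\min\Bigl(1,\frac{v_{Z\setminus Y}}{v_Y}\Bigr)\le w_{Y_0}\min\Bigl(1,\frac{v_{c\setminus Y_0}}{v_{Y_0}}\Bigr)+3v_{Z_0},$$
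because $w_Y\le w_{Y_0}+2v_{Z_0}$ and $v_{Z\setminus Y}\le v_{c\setminus Y_0}+v_{Z_0}$. Thus $r(Z)\le r(c)+48\Gamma=48\Gamma$, which completes the construction.

By optimality of $C$ and Lemma 6,
$$-48\theta\Gamma\le Q_{\rm loc}(G,C)\le Q_{\rm mod}(G,C)-\theta(\kappa v_X-\Gamma).$$
Hence $Q_{\rm mod}(G,C)\ge\theta(\kappa/4-49\epsilon)m\ge\theta\kappa m/8$. We may take $\alpha=\min(\epsilon/2,\theta\kappa/8)$.

**Richness.** On a complete graph without loops, every clustering other than $\{V\}$ has negative modularity. Case 1 with $m=0$ then shows that $\{V\}$ is the unique optimum.

Now let $C$ have $k\ge2$ clusters. Choose numbers $x_i>0$ that sum to one on each cluster. Put $E(i,j)=3x_ix_j$ within clusters, and $E(i,j)=x_ix_j/(k-1)$ between them. Each cluster has $b_c=v_c/4$. It also has $r(c)=0$, since a subset of $x$-weight $s$ contributes $3s\min(s,1-s)-24s(1-s)\le0$.

Every set $S$ has $u(S)\le v_S/8$, with equality exactly when $b_S=v_S/4$. So $C$ is optimal. Writing $s_c=\sum_{i\in S\cap c}x_i$, the condition for equality is
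$$\sum_{c\ne d}s_cs_d=3(k-1)\sum_cs_c(1-s_c).$$
Among non-empty unions of clusters, only single clusters satisfy it. For any other $S$ it is a non-trivial polynomial equation in $x$. For generic $x$, the clustering $C$ is therefore the unique optimum. ∎

## Appendix B. Proof of Theorem 3 (No Continuous, Additive and Monotonic Function Has a Guarantee)

We assume that (a) fails, and prove (b). Write $H(G)=Q(G,\{V\})$, and let $h(\ell)$ be the quality of a single node with a loop of weight $\ell$. After subtracting $h(0)|c|$ from every score we may assume $h(0)=0$.

### B.1 Graphs Without Community Structure

Suppose $E=xx^{\mathsf T}+B$, where $x\ge0$ and $B$ is symmetric with zero row sums. For $x\neq0$,
$$Q_{\rm mod}(G,C)=-\frac1{v_V}\sum_{i\not\sim_Cj}B_{ij},\tag{5}$$
where the sum is over ordered pairs of nodes in different clusters. Call $G$ *flat* if it has such a representation with $B_{ij}\ge0$ for all $i\ne j$.

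**Lemma 7.** *If $G$ is flat and $B$ vanishes between the non-empty sets $S$ and $V\setminus S$, then $\{S,V\setminus S\}$ is $Q$-optimal.*

*Proof.* Let $Z$ be symmetric with zero row sums, with $Z_{ij}=|V|^2$ for distinct nodes on the same side and $Z_{ij}=-1$ for nodes on opposite sides. For small $t>0$, the weights $(x_i+t)(x_j+t)+B_{ij}+t^3Z_{ij}$ are non-negative. By (5), the given cut is then the only clustering of positive modularity. It is optimal because (a) fails. Let $t\to0$. ∎

This has two consequences. The first is
$$H(G)\le\sum_ih(x_i^2)\quad\text{if } x\ge 0\text{ and }E(i,j)\le x_ix_j\text{ for all }i,j.\tag{6}$$
To see it, raise $E$ to $xx^{\mathsf T}$, split off one node by Lemma 7, delete the edges that join it to the rest, and repeat.

The second is that if $G$ is flat and $G^+$ is obtained by adding isolated nodes, then
$$H(G^+)\ge H(G).\tag{7}$$
Indeed, add one more isolated node. Splitting off this node is optimal by Lemma 7, and so it is at least as good as making all added nodes singletons.

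By (6) and (7), graphs without edges have $H=0$.

### B.2 Scores and Penalties

For a cluster $c$, let $X_c$ be the matrix of weights from $c$ (rows) to $V\setminus c$ (columns). Let $A(X)$ be the score of a cluster that has this matrix equal to $X$ and within weight zero.

**Lemma 8.** *$A(X)+A(X^{\mathsf T})=0$.*

*Proof.* The sum is the quality of the natural cut $\{S,R\}$ of a bipartite graph. It is non-increasing in $X$, and it is zero at $X=0$. So it suffices to show that it is non-negative when all entries equal some $L>0$.

Let $q_S(\omega)$ be the score of $S$ when all its internal weights, including loops, are set to $\omega$. Let $H_S(\omega)$ be the score when, in addition, the edges to $R$ are removed. Define $q_R$ and $H_R$ likewise.

Take $x=t$ on $S$ and $x=L/t$ on $R$, and let $\omega=L^2/t^2$. Lemma 7, monotonicity and (7) give
$$q_S(t^2)+q_R(\omega)\ge H(xx^{\mathsf T})\ge H_R(\omega).$$
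Symmetrically, $q_R(t^2)+q_S(\omega)\ge H_S(\omega)$. Monotonicity also gives $q_S(\omega)+q_R(\omega)\le H_S(\omega)+H_R(\omega)$. Hence $q_S(t^2)+q_R(t^2)\ge0$. Let $t\to0$. ∎

Zero columns do not affect $A$, and by Lemma 8 neither do zero rows. Define $p(c)=q(G,c)-A(X_c)$ and $P(G,C)=-\sum_cA(X_c)$, so that
$$Q(G,C)=\sum_{c\in C}p(c)-P(G,C).\tag{8}$$

By Lemma 8, $p(c)$ is the quality of the cut with side $c$ after all edges within $V\setminus c$ are deleted. It is therefore non-decreasing in the weights within $c$ and non-increasing in those leaving $c$. In particular,
$$0\le p(c)\le H(G[c]).\tag{9}$$

The *penalty* $P(G,C)$ equals $-Q(G^\times,C)$, where $G^\times$ keeps only the edges between clusters. So it is non-negative, and non-decreasing in the weights of those edges.

**Lemma 9.** *A cluster $T$ of two loopless nodes joined by an edge of weight $y>0$ has $p(T)>0$, whatever edges leave it.*

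*Proof.* We may assume that both nodes are joined with weight $L>0$ to all nodes of a non-empty set $R$. We are free to choose the weights within $R$. Take $x=\sqrt{y/2}$ on $T$ and $x=L\sqrt{2/y}$ on $R$. Let the off-diagonal entries of $B$ be $y/2$ within $T$, small and positive within $R$, and zero between the two sets.

By (5), the clusterings $\{V\}$ and $\{T,R\}$ have modularity zero, and all others have negative modularity. Multiply the weights within $R$ by a factor slightly above one. By (1), $\{T,R\}$ becomes the only clustering of positive modularity, and hence the unique optimum. Since $G[R]$ is flat,
$$p(T)+p(R)=Q(G,\{T,R\})>H(G)\ge H(G[R])\ge p(R).\qquad∎$$

**Lemma 10.** *(i) If the columns of $X$ are divided between two matrices $X'$ and $X''$, then $A(X)\le A(X')+A(X'')$. (ii) $P$ is the sum of its values on the connected components of $G^\times$. (iii) If $A$ vanishes on all matrices with one row, then $P=0$.*

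*Proof.* Make three clusters from the rows and the two groups of columns, with no edges other than those in $X$. This clustering has quality $A(X)-A(X')-A(X'')$, which gives (i).

Its quality is non-increasing in every entry. Let $\delta A$ denote the change in $A$ when a fixed entry is raised by a fixed amount. It follows that deleting other columns cannot decrease $\delta A$. By Lemma 8, deleting other rows cannot increase it.

In a block diagonal matrix, deleting the rows of the other blocks has the same effect on $A$ as deleting their columns. So $\delta A$ depends only on the block that contains the entry. Thus $A$ is additive over blocks, which gives (ii).

Finally, $\delta A$ lies between its values for a single row and for a single column. Under the assumption of (iii) both are zero. ∎

We now fix constants $y$ and $s$. If $P$ is identically zero, take $y=s=1$. Otherwise take a shortest row $(e_1,\dots,e_k)$ on which $A$ is non-zero. By Lemmas 8 and 10(i), $k\ge2$ and the value is $-\sigma$ for some $\sigma>0$. Put $y=\max_je_j$ and $s=k+1$. The minimality of $k$ gives the following property.

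> (∗) Suppose $G^\times$ consists of one star with weights $e_1,\dots,e_k$. Then $P=0$ if the leaves are all in one cluster, and $P=\sigma$ otherwise.

### B.3 Two Families of Graphs

Call a graph of positive volume *balanced* if it has the following two properties.

- Every edge runs between a set of *poles* and one of several disjoint sets of other nodes, called *units*. Each unit sends the same total weight to every pole.
- The nodes can be divided into at least two parts of equal volume, with no edges between the parts.

**Lemma 11.** *Let $G$ be obtained from a balanced graph of volume $v$ by adding edges of total volume at most $\epsilon v$. Then $Q^*_{\rm mod}(G)\ge1/2-O(\epsilon)$. If the units that a clustering splits have total volume $O(\epsilon v)$, its modularity is at most $O(\epsilon)$.*

*Proof.* In the balanced graph, the division into parts has modularity at least $1/2$. Consider a cluster that splits no unit, and that contains a fraction $a$ of the poles and a fraction $a'$ of the volume of the units. It contributes $aa'-(a+a')^2/4\le0$ to the modularity.

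Adding edges, or moving nodes, of total volume $O(\epsilon v)$ changes $\sum_cw_c/v_V$ and the vector $(v_c/v_V)_c$ by $O(\epsilon)$, the latter in the $\ell_1$ norm. So it changes modularity by $O(\epsilon)$. ∎

It thus suffices to find, for each small $\epsilon$, such a graph on which all optimal clusterings split few units. We look for it in the following family.

A *hub graph of type $(L,m)$* has at most $Lm$ nodes, weights at most $L$, and at most $L$ designated *hubs*. The other nodes induce a loopless forest of stars with at most $m$ edges in total. Each star has a designated center and between $0$ and $s$ edges, of weight at most $y$.

A hub graph is *$W$-anchored* if it has two hubs $a,a'$ with the following property. For each star with $d\ge1$ edges, the center is joined to $a$ with weight at least $dW$, and each leaf is joined to $a'$ with weight at least $W$. Taken at exactly these weights, the anchor edges form a balanced graph, with poles $a,a'$ and the stars as units.

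Any hub graph with at least two nodes can be made $W$-anchored, by declaring the nodes of at most two stars to be hubs and then adding the anchor weights. This does not decrease $H$, and it increases $L$ by an amount that depends only on $s$ and $W$.

Suppose a cluster $c$ contains $m_c$ star edges. For fixed $L$,
$$p(c)\le2h(y)m_c\ \text{ if $c$ has no hub},\qquad p(c)\le2h(y)m_c+o(m)\ \text{ in general}.\tag{10}$$
Both bounds follow from (9) and (6), with $x=\sqrt y$ on the endpoints of these edges. For the first, take $x=0$ elsewhere. For the second, take $x=L/t$ on hubs and $x=t$ elsewhere, with $t$ small. This adds at most $Lm\,h(t^2)+L\,h(L^2/t^2)$, and $h(t^2)\to0$ as $t\to0$.

Define
$$\lambda(W)=\sup_L\ \limsup_{m\to\infty}\ \frac1m\sup Q(G,C),$$
where the inner supremum is over $W$-anchored hub graphs of type $(L,m)$ and their clusterings. By (8)–(10), $0\le\lambda(W)\le2h(y)$.

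### B.4 The Case That $\lambda(W)>0$ for All $W$

Fix $\epsilon\le1/2$, and take $W=y/\epsilon$, $\lambda=\lambda(W)$ and $\eta=\epsilon\lambda/(4s)$. For some $L$ and arbitrarily large $m$ there are $G$ and $C$ as above with $Q(G,C)\ge(\lambda-\eta)m$. After deleting the star edges that $C$ cuts, we may assume that each star lies within one cluster.

Let $c_1,\dots,c_J$ be the clusters that contain hubs, so $J\le L$. Put $Q_j=p(c_j)$ and $m_j=m_{c_j}$. Let $Q_0$ be the sum of $p$ over the other clusters minus $P(G,C)$, and let $m_0$ count the star edges in those clusters. Then $\sum Q_j\ge(\lambda-\eta)m$ and $\sum m_j\le m$. So some $j$ satisfies
$$Q_j\ge(\lambda-2\eta)m_j+\frac{\eta m}{L+1}.$$
By (10), $m_j=\Omega(m)$. We construct a graph $G^*$ from this part.

*If $j=0$*, keep only the star edges counted by $m_0$ and their anchor edges, lowered to the least allowed weights. For the clusters without hubs, $p$ does not decrease. The other clusters have $p\ge0$, and $P$ does not increase. So $Q(G^*,C)\ge Q_0$.

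*If $j\ge1$*, take $G[c_j]$ and add anchor weights for a value $W'\ge W$. The volume of $G[c_j]$ is $O(m)$. So $W'$ can be chosen, independently of $m$, so that the added volume is at least $1/\epsilon$ times the original one. By (9), $H(G^*)\ge Q_j$.

In both cases $G^*$ is a graph as in Lemma 11. It is $W$-anchored and has $m^*$ star edges, where $m_j-2s\le m^*\le m_j$. It has type $(L',m^*)$ with $L'$ independent of $m$, and its optimal quality is at least $(\lambda-2\eta)m^*$.

Let $\zeta=4\eta/\lambda=\epsilon/s$. Suppose that an optimal clustering of $G^*$ cuts at least $\zeta m^*$ star edges. Deleting them does not lower its quality, and it leaves a $W$-anchored graph of type $(2L',(1-\zeta)m^*)$. For large $m$, the definition of $\lambda$ then gives
$$\lambda-2\eta\le(\lambda+\eta)(1-\zeta)\le\lambda-3\eta,$$
which is false. So every optimal clustering splits fewer than $\zeta m^*$ stars. These carry at most a fraction $s\zeta=\epsilon$ of the anchor weight, and Lemma 11 yields (b).

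### B.5 The Case That $\lambda(W)=0$ for Some $W$

If $P$ were identically zero, Lemma 9 applied to $m$ disjoint anchored edges would give $\lambda(W)>0$. So (∗) is available. Moreover, since anchoring does not decrease $H$, for every fixed $L$ we have
$$H(G)=o(m)\quad\text{uniformly over hub graphs of type }(L,m).\tag{11}$$

**The graph.** A *gadget* consists of a *pair* $z,z'$ joined with weight $y$, and of *terminals* $t_1,\dots,t_k$ with $E(z,t_j)=e_j$. Let $\mu$ be the supremum of $p(c)/n$ over all $n\ge1$ and all clusters $c$ that consist of the pairs of $n$ gadgets and any number of isolated nodes. By Lemma 9 and (10), $0<\mu\le2h(y)$.

Fix $\eta=\epsilon\min(\mu,\sigma)$, and such a cluster $c^*$ with $n$ pairs, $i$ isolated nodes and $p(c^*)\ge(\mu-\eta)n$.

Take $N$ gadgets and $iN/n$ isolated nodes, where $N$ is a multiple of $n$. Add $k$ groups of $K$ hubs, and join each terminal $t_j$ to every hub of group $j$ with weight $y$. The constant $K$ is chosen below, and $N\to\infty$. The hub edges form a balanced graph, with the hubs as poles and the terminals of each gadget as a unit. For $K\ge2/\epsilon$ the whole graph is as in Lemma 11.

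Put all hubs and terminals in one cluster, and divide the remaining nodes into copies of $c^*$. By (∗) and Lemma 10(ii) there is no penalty. So every optimal clustering $C$ has
$$Q(G,C)\ge(\mu-\eta)N.\tag{12}$$

**The scores of $C$.** By (9) and (11) there is an $n_0$, independent of $K$ and $N$, such that each cluster without hubs and with at least $n_0$ nodes has $p(c)\le\eta|c|/(k+2+i)$. Choose $K\ge\max(2/\epsilon,\ 2k^2n_0h(y)/\sigma)$ divisible by $k$. The clusters of $C$ are of four kinds.

1. Clusters with a hub. There are at most $kK$ of them, and by (11) their total $p$ is $o(N)$.
2. Clusters with no hub, a terminal, and at least $n_0$ nodes. Their total is at most $\eta N$.
3. Clusters with no hub, a terminal, and fewer than $n_0$ nodes. If there are $N_1$ of them, then by (6) their total is at most $n_0h(y)N_1$.
4. Clusters with no hub and no terminal. If they contain $N_2$ whole pairs, their total is at most $\mu N_2$. Indeed, deleting the edges at a node whose partner lies elsewhere isolates that node and does not decrease $p$.

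**The penalty of $C$.** Among the $N_2$ gadgets counted in item 4, let $N_3$ have terminals in more than one cluster. Keep only the edges $zt_j$ of these $N_3$ gadgets. Then (∗) and Lemma 10(ii) give
$$P(G,C)\ge\sigma N_3.\tag{13}$$

For a second bound, note that for some $j$ there are $l\ge N_1/k$ terminals $t_j$ in distinct clusters of the third kind. Keep only their edges to the hubs of group $j$. Let $C$ divide this group into parts of sizes $K_1,K_2,\dots$, and write $A_{a,b}$ for the value of $A$ on the $a\times b$ matrix with all entries $y$. Then
$$P(G,C)\ge-lA_{1,K}-\sum_\nu A_{K_\nu,l}.$$
We have $A_{1,k}\le-\sigma$, by (∗) and the monotonicity of $P$. Lemma 10(i) therefore gives $A_{1,K}\le-\sigma K/k$. Also $A_{K_\nu,K_\nu}=0$ by Lemma 8. Dividing the columns into square blocks and a remainder shows that $A_{K_\nu,l}$ is bounded above independently of $l$. Hence
$$P(G,C)\ge\sigma KN_1/k^2-O(1).\tag{14}$$

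Insert the average of (13) and (14) into (8). By the choice of $K$, the terms in $N_1$ add up to at most zero, and so
$$Q(G,C)\le\mu N_2-\sigma N_3/2+\eta N+o(N).$$
Comparison with (12) gives $\mu(N-N_2)+\sigma N_3/2\le2\eta N+o(N)$. The number of units that $C$ splits is at most $(N-N_2)+N_3\le4\epsilon N+o(N)$. Lemma 11 yields (b), which completes the proof. ∎
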